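# Online Caching with Delayed Hits When Misses Cause the Delay

Claude

*Autonomous unpublished manuscript*

## Abstract

Regret guarantees for caching with delayed hits treat the fetch latency as given. We study the endogenous case, in which misses queue for a shared link and so determine one another's latency. There are $N$ unit-size items, the cache holds $K$, and the link fetches one item per round. An oblivious adversary issues at most $Z$ requests in each of $T$ rounds. We make no stability or mixing assumption.

Every policy that fetches on demand in FIFO order can be forced to linear regret. A policy that also chooses what the link fetches achieves regret $O(ZN^{3/2}\sqrt{KT}\log N)$ against the best fixed cache with its own FIFO queue. It needs no extra resources but takes exponential time, and we show that neither the computational hardness nor the dependence on $N$ can be removed.

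Our main result avoids both obstacles at the price of a constant factor and a slightly faster link. At speed $1+\delta$, a randomized polynomial-time policy with capacity $K$ has expected total latency

$$O\big(\delta^{-2}\log(2/\delta)\big)\,\mathrm{OPT}_B+O_\delta\big((B+1)^2K^2Z\log^2(eN/K)\big).$$

Here $\mathrm{OPT}_B$ is the best offline latency at speed 1 with $B$ free cache changes and a clairvoyant fetch schedule. The additive term does not depend on $T$. For fixed $\delta$ and $N\ge2(B+1)K$, it is optimal up to its logarithmic factor.

## 1 Introduction

A cache reduces latency in two ways. It answers some requests itself, and it shortens the backend queue for all the others. Requests that arrive while a fetch of their item is outstanding are served together by that fetch and are called *delayed hits* [2]. When the backend link is the bottleneck, the length of this wait depends on earlier caching decisions.

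The theory of delayed hits has concentrated on latencies that the policy cannot influence. For a fixed latency, the deterministic competitive ratio is known up to constants [3, 4]. Jiang, Ma, Li and Wang [1] carried no-regret caching [5, 6, 7] over to this setting. They score each item by a *shadow* fetch process that depends only on the trace. They observe that the construction fails when misses queue at the backend, and they leave that regime open, including the choice of comparator [1, Appendix F]. We take up their question:

> *Can a cache learn to minimize latency when its own misses create the latency?*

Three obstacles arise. First, a fully loaded queue never forgets, so one early mistake can delay every later request. Second, items have no separate values: the cost of a miss depends on the congestion, which depends on the whole cache. Third, the congestion seen by a randomized learner depends on its own random choices. Feeding it back as a loss destroys the obliviousness that low-switching learners need.

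We address these obstacles by treating caching and fetch scheduling as one problem. Our results, all against oblivious adversaries, are as follows.

- **Benchmarks and barriers.** Each comparator runs its own queue. Demand-FIFO policies can have linear regret even with $K=1$ and a fixed catalog. At speed 1, every policy can be forced to linear regret while $2K\le T\le N/3$. No polynomial-time policy at that speed has regret $\mathrm{poly}(N)T^{1-\Omega(1)}$ unless $\mathrm{NP}=\mathrm{RP}$.
- **No regret without spare bandwidth.** ABSORB has $O(\sqrt T)$ regret in actual latency for fixed $N,K,Z$. It uses delayed hits to erase its backlog even when the link is never idle.
- **Constant-factor latency in polynomial time.** At speed $1+\delta$, PS-HEDGE competes with the jointly optimal offline fetch schedule and $B$-switching cache. The factor depends only on $\delta$, and the additive term is independent of the horizon. The algorithm restores an action-independent shadow process by pricing fetches at the congestion of a deterministic fractional system.

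## 2 Endogenous Delayed-Hit Model

There are $N$ unit-size items and a cache of capacity $1\le K<N$. A *round* is the time for which one fetch occupies the link. At most $Z$ requests arrive per round, so $Z$ counts the requests per fetch time, as in [1]. The trace is fixed in advance, and the policy chooses its initial cache.

**Physical dynamics.** Round $t$ has three steps.

1. Requests arrive. Those for cached items are served, and the others wait.
2. Every waiting request incurs one unit of latency.
3. A link of speed $\sigma$ fetches up to $\lfloor\sigma t\rfloor-\lfloor\sigma(t-1)\rfloor$ items of the policy's choice. A fetch serves all requests waiting for its item. The policy may admit fetched items and evict any items.

Let $L_T(\mathcal A)$ be the total latency of policy $\mathcal A$ in rounds $1,\dots,T$. The speed is 1 unless stated otherwise. Without a cache, this is the standard model of pull-based broadcast scheduling [8, 9, 10].

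A policy is *demand-FIFO* if it fetches only as follows. A missed item joins a queue as a job unless it is already queued, and the link serves the head of the queue in each round. Its admission and eviction rules are arbitrary.

**Static and switching comparators.** Let $L_T(S)$ be the latency of the demand-FIFO policy that always caches $S$. The static regret is

$$\mathrm{Reg}_T(\mathcal A)=\mathbb E L_T(\mathcal A)-\min_{|S|=K}L_T(S).$$

Our second comparator is stronger. Knowing the trace, it chooses one fetch per round and caches $S^*_1,\dots,S^*_T$ of size at most $K$, with $S^*_t\ne S^*_{t-1}$ at most $B$ times. Changes are free: in round $t$, all new and waiting requests for items of $S_t^*$ are served at no cost. Let $\mathrm{OPT}_B$ be its least possible latency. Then $\mathrm{OPT}_B\le\min_S L_T(S)$.

### 2.1 Why Choosing the Cache Is Insufficient

No admission or eviction rule, randomized or not, gives sublinear regret by itself.

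**Proposition 1.** *Let $K=1$, $Z=2$ and $N=84$. For every demand-FIFO policy and every $T$, some trace gives $\mathrm{Reg}_T\ge T/2$.*

Two further barriers apply to all policies of speed 1.

**Proposition 2.** *Let $Z$ be even and $2K\le T\le N/3$. For every policy $\mathcal A$, some trace has $\min_S L_T(S)\le ZT/2$ and $\mathbb E L_T(\mathcal A)\ge(1+K/4)ZT/2$.*

**Proposition 3.** *Let $Z=2$ and fix $c>0$. Unless $\mathrm{NP}=\mathrm{RP}$, no policy running in time $\mathrm{poly}(N,T)$ has $\mathrm{Reg}_T\le \mathrm{poly}(N)\,T^{1-c}$ for all $N,K,T$ and all traces.*

The proofs are in Appendix C.

**Remark 1 (Values must reflect congestion).** Let $Z\ge K$ and take two groups of $K$ items. In each cycle, every item of the first group is requested twice, at isolated times. The second group is requested once, all in one round. Fixed-latency shadow values prefer the first group. Caching it costs at least $K^2/4$ per cycle even at speed 2, whereas caching the second group costs $2K$.

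## 3 Equal Bandwidth

### 3.1 Debts and ABSORB

A learner that starts to imitate a policy $\pi$ owes the fetches needed to reach $\pi$'s state. If $\pi$ never idles, repaying one debt means skipping one of $\pi$'s fetches, which creates another debt. If $\pi$ fetches the skipped item again, however, one fetch by the learner covers both. Among any $2N$ fetches, at least $N$ are later repeated, so random skipping succeeds often.

**Algorithm 1: ABSORB.** Simulate every policy of a finite class $\Pi$. Divide time into blocks of $3N$ rounds, and choose $\pi\in\Pi$ for each block by Shrinking Dartboard [11]. At the start, and whenever $\pi$ changes, empty the cache and set the debt set $D$ to $[N]$. In each round:

1. Let $\pi$ act. Evict all items outside its cache, and add the item it fetched, if any, to $D$.
2. If $D\ne\emptyset$, fetch one item of $D$, remove it from $D$, and admit it if $\pi$ caches it. Choose the item as follows.
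   - In the first $N$ rounds of a block, prefer items that have been in $D$ since the block began.
   - After these rounds, mark a uniformly random set of $\lceil |D|/2\rceil$ of the remaining $2N$ rounds. An item that $\pi$ fetches in a marked round is *held* until the block ends. Prefer items that are not held.

### 3.2 Regret Guarantee

**Theorem 1.** *Let $\Pi$ be a finite class of at least two deterministic online policies of speed 1 and capacity $K$, under which no request waits more than $N$ rounds. With the same speed and capacity, and with $T$ known, ABSORB satisfies on every trace*

$$\mathbb E L_T(\text{ABSORB})-\min_{\pi\in\Pi}L_T(\pi)=O\Big(ZN^{3/2}\sqrt{T\log|\Pi|\log N}\Big).$$

*Taking $\Pi$ to be the fixed demand-FIFO caches gives $\mathrm{Reg}_T=O(ZN^{3/2}\sqrt{KT}\log N)$.*

The proof is in Appendix D.

**Remark 2 (The rate in $T$).** Let $K=1$ and $N=2$, and in each round request one uniformly random item $Z$ times. Every policy pays at least $ZT/2$ in expectation, while the better fixed cache pays $ZT/2-\Omega(Z\sqrt T)$. The dependence on $T$ is therefore optimal.

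## 4 Slightly More Bandwidth

We now give the learner speed $1+\delta$, with $0<\delta\le1$. Set

$$\varepsilon=\frac1{\lceil400/\delta\rceil},\quad s=1+6\varepsilon,\quad \lambda=\frac{2s}\varepsilon,\quad \eta=\varepsilon^3,\quad H=\Big\lceil \frac{K\ln(eN/K)}{\varepsilon^{4}}\Big\rceil .$$

### 4.1 Priced Shadow Loss and PS-HEDGE

The algorithm maintains a distribution $\mu_t$ on $K$-subsets of $[N]$. Let $y_{t,i}>0$ be the probability that item $i$ is *absent* under $\mu_t$.

**Shadow process.** A request $r$ for item $i_r$ is *alive* from its arrival round $a_r$ through the round in which it finishes. Its weight and the *price* of round $t$ are

$$w_{t,r}=\min_{a_r\le u\le t}y_{u,i_r},\qquad n_t=\sum_{r\text{ alive}}w_{t,r}\qquad(n_0=0).$$

An alive request is *active* if $n_u\ge(1-\varepsilon)n_t$ for all $u\in[a_r,t]$. In words, it has never seen a much lower price. Let $m_t$ be the total active weight. An active request exerts the *pull*

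$$p_{t,r}=\frac{s\,w_{t,r}}{y_{t,i_r}\,m_t},$$

and other requests exert none. Let $v_{t,i}$ be the total pull on item $i$. Then $\langle y_t,v_t\rangle=s$ whenever some request is alive. Request $r$ *finishes* in the first round $t$ with $\sum_{u=a_r}^t v_{u,i_r}\ge1$.

**Shadow loss.** If $z_{t,i}$ requests for $i$ arrive in round $t$, the loss for not caching $i$ is

$$g_{t,i}=\lambda z_{t,i}+n_t\sum_{\substack{r\text{ alive},\ i_r=i\\ r\text{ does not finish at }t}}p_{t,r}.\tag{1}$$

**Learning.** Time is divided into phases. A phase starting in round $t_0$ has scale $\beta=\max\{HZ,n_{t_0-1}\}$. It ends with the first round in which its prices sum to at least $H\beta$. Within it we run Hedge [14]:

$$\theta_{t,i}=\frac{\eta\,g_{t,i}}\beta,\qquad \mu_t(S)\propto\exp\Big(-\sum_{u=t_0}^{t-1}\sum_{i\notin S}\theta_{u,i}\Big).$$

Every quantity defined so far is a deterministic function of the trace.

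**Algorithm 2: Priced-Shadow Hedge (PS-HEDGE).** Draw independent offsets $\alpha_i$ uniformly from $[0,1)$. Item $i$ *rings* in round $t$ if $\lfloor\alpha_i+\sum_{u\le t}v_{u,i}\rfloor$ increases in that round. Start with an empty cache and $S_0=\emptyset$. For each round $t$:

1. Before the arrivals, form a target $S_t\sim\mu_t$ and evict all items outside it. At the start of a phase, draw $S_t$ afresh. Otherwise obtain it from $S_{t-1}$ by the swaps of Appendix E.1.
2. After the arrivals, advance the shadow process.
3. *Release* each item of $S_t\setminus S_{t-1}$ and each ringing item outside $S_t$. A released item joins a FIFO queue unless it is already queued.
4. Serve this queue at full speed. Admit a fetched item if it lies in $S_t$.

### 4.2 Latency Analysis

**Theorem 2 (Main theorem).** *Let $0<\delta\le1$. With speed $1+\delta$ and capacity $K$, PS-HEDGE satisfies, for every trace, every $T$ and every $B\ge0$,*

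$$\mathbb E L_T(\text{PS-HEDGE})\le C\,\frac{\log(2/\delta)}{\delta^{2}}\,\mathrm{OPT}_B+C\,\frac{(B+1)^2K^2Z\log^2(eN/K)}{\delta^{13}},$$

*where $C$ is a universal constant. The algorithm needs neither $T$ nor $B$, and it uses $\mathrm{poly}(N,Z,t)$ real arithmetic operations in round $t$.*

**Theorem 3 (The additive term is necessary).** *Let $K$ and $Z$ be multiples of 8, $N\ge2(B+1)K$ and $T\ge(B+1)K/8$. For every policy $\mathcal A$ of speed at most 2, some trace has $\mathrm{OPT}_B=0$ and $\mathbb E L_T(\mathcal A)\ge(B+1)^2K^2Z/512$.*

The proofs are in Appendix E. The idea behind Theorem 2 is that the comparator's loss (1) can be bounded *at the learner's own prices*. It is at most about $\sum_tn_t+O(\mathrm{OPT}_B/\varepsilon)$, while the learner's loss is at least $s\sum_tn_t$. Hedge keeps the second quantity close to the first, which forces $\sum_tn_t$ to be small.

**Remark 3 (Comparison with earlier guarantees).** Without a cache, no randomized scheduler of speed 1 is $o(\sqrt N)$-competitive [10]. Im and Moseley [8] obtained a constant ratio at speed $1+\delta$. The best published ratio that we know is the randomized $O(\delta^{-2})$ of Bansal, Krishnaswamy and Nagarajan [9]. Theorem 2 is within a factor $O(\log(2/\delta))$ of it while also learning the cache. By Proposition 2, the extra speed is necessary for a factor independent of $K$ with an additive term of this size.

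## 5 Conclusion

When misses share a link, learning which items to cache is not enough. A learner that also schedules the link has no regret against fixed FIFO caches, without spare resources. With any fixed fraction of extra bandwidth, it can efficiently come within a constant factor of a clairvoyant scheduler with a switching cache, up to an additive term independent of the horizon.

## A Table of Notation

| Symbol | Meaning |
|---|---|
| $S_t,\ y_{t,i}$ | Target cache, and $\Pr(i\notin S_t)$ |
| $n_t,\ n_{\max}$ | Price of round $t$, and $\max_{t\le T}n_t$ |
| $p_{t,r},\ v_{t,i}$ | Pull of a request, and total pull on an item |
| $g_{t,i},\ \theta_{t,i}$ | Shadow loss, and its scaled version |
| $\mathcal N=\sum_{t\le T}n_t$ | Total shadow latency |
| $\mathcal M=\sum_r y_{a_r,i_r}$ | Expected number of requests that miss the target |

## B Related Work

**Caching.** Classical no-regret caching has losses that are linear in the cache [5, 6]. The delayed-hit guarantees in [1, 3, 4] assume exogenous latencies. Paging with delay lets requests wait, but it charges for fetches without limiting their rate [20, 21].

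**Learning with state.** Policy regret is usually controlled through bounded memory [17] or mixing [18], and a saturated queue need have neither. Liang and Modiano [19] study queue-length regret under constrained adversaries. ABSORB follows a known template, which combines a low-switching learner with a procedure for catching up with a policy [11, 12]. Our contribution there is a procedure that catches up without spare bandwidth.

**Ingredients of PS-HEDGE.** The activity rule is a weighted variant of LAPS [13]. Its use for fractional broadcast scheduling and the rounding by random offsets follow [9]. Backlog serves as a dual price in [16], and restarting a multiplicative learner after a fixed loss appears in [15]. Efficient Hedge over $K$-subsets is studied in [22]. The swap coupling is an explicit case of stochastic covering [24]. The new parts are the priced loss (1), its comparison with any cache and schedule, and the analysis of the physical queue under a random, changing cache.

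## C Barriers

### C.1 Proof of Proposition 1

Every round requests a hot item $o$ and one cold item. Odd rounds cycle through 16 cold items, and even rounds cycle through 25 others. The fixed cache $\{o\}$ pays $T$, and every policy pays at least $T$.

Assign these 42 roles to the 84 items at random. With probability at least $1/2$, the initial cache contains no requested item. We show that the queue is then nonempty at the end of every round. Each round therefore costs at least 2, which proves the claim.

*The queue never holds more than 34 jobs.* Suppose this holds before round $t$. Then all jobs present in round $t$ were created in the last 34 rounds. These rounds request at most $1+16+17=34$ distinct items.

*Any 16 consecutive rounds create at least 7 jobs.* An even-round item recurs every 50 rounds, so it is never queued when requested. If it is a hit, it has occupied the only cache slot for the preceding 16 rounds. Hence at most one of the 8 even-round cold requests is a hit.

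Round 1 creates two jobs. Suppose that $t\ge3$ is the first later round to start with an empty queue. Then round $t-1$ starts with one job and creates none. Its cold item $c$ must have been requested before, so $t>33$.

Round $t-6$ starts with at most 6 jobs. By FIFO order and the second claim, all of them were created in round $t-22$ or later. Cold items recur only after 32 or more rounds. So no cold item requested in rounds $t-6,\dots,t-1$ is queued between the start of round $t-6$ and its request. In particular, $c$ is a hit and has been cached throughout these rounds.

Thus in rounds $t-6,\dots,t-2$ every cold request creates a job, and $o$ is uncached. The queue length at the start of a round is nondecreasing up to round $t-1$, so it is at most 1. It follows that $o$ creates a job in one of any two consecutive rounds. Each such job lengthens the queue, so round $t-1$ starts with at least two jobs. This is a contradiction. ∎

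### C.2 Proof of Proposition 2

Choose $K$ hot and $T$ cold items, all distinct, uniformly at random. Round $t$ has $Z/2$ requests for the $t$-th cold item. If $t\le K$, it also has $Z/2$ requests for the $t$-th hot item. Caching the hot items costs $ZT/2$.

When round $t$ is charged, $t+\min\{t,K\}$ distinct items have been requested and at most $t-1$ have been fetched. The expected number of requested items that were initially cached is at most $t$ for $t<K$, and at most $K/2$ for $t\ge K$. In expectation, at least one item is therefore waiting in every round, and at least $1+K/2$ are waiting when $t\ge K$. Each has $Z/2$ requests, and at least $T/2$ rounds have $t\ge K$. ∎

### C.3 Proof of Proposition 3

It is NP-hard to decide whether a 3-regular graph with $N$ vertices and $m$ edges has a vertex cover of size $K$ [25]. In each odd round, request both ends of a uniformly random edge. Leave even rounds empty.

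If $j$ of the ends are uncached, the two rounds cost at least $j+\mathbf 1\{j=2\}$, with equality for a fixed cache. A cover of size $K$ thus pays $2(1-K/N)$ in expectation. Every cache pays at least this much, and a cache that is not a cover pays at least $1/m$ more.

If a cover exists, the regret averaged over traces is therefore at least $T/(2m)$ times the probability that the policy never caches a cover. For a suitable even $T=\mathrm{poly}(N)$, this probability is at most $1/2$. Running the policy and testing each of its caches is then an RP algorithm. ∎

## D Proof of Theorem 1

A demand-FIFO queue holds distinct items, so fixed caches satisfy the waiting condition. If $T<N$, the trivial bound $ZT^2$ suffices. Otherwise, pad the trace with empty rounds to $m=\lceil T/(3N)\rceil$ full blocks. Each policy in $\Pi$ pays at most $3N^2Z$ per block.

**Step 1: Invariant.** At the start of each round, the learner's cache is contained in that of $\pi$. Moreover, for each $i\notin D$:

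- the two caches agree on $i$;
- every request for $i$ that waits in the learner also waits in $\pi$.

This holds trivially when $D=[N]$, and each step of Algorithm 1 preserves it.

The size of $D$ at the start of a round never increases while $\pi$ is unchanged. If it is positive, it drops whenever $\pi$ idles or fetches an item already in $D$. A block that starts with $D=\emptyset$ therefore costs the learner no more than it costs $\pi$.

**Step 2: Cost of the other blocks.** Every item in $D$ at the start of a block is fetched in that block. A request arriving in block $b$ is then served by the end of block $b+2$. Indeed, if $\pi$ changes at block $b+1$ or $b+2$, all items are fetched. Otherwise $\pi$ serves the request by the end of block $b+1$. If the request still waits in the learner, its item is in $D$ when block $b+2$ starts.

So at most $9NZ$ requests wait at once, and every block costs at most $27N^2Z$.

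**Step 3: Absorption.** Consider the last $2N$ rounds of a block. Suppose they begin with $|D|=d\ge1$, and let $k=\lceil d/2\rceil$. Call a round *good* if $\pi$ idles, or fetches an item that it fetches again later in the block. At least $N$ of these rounds are good.

We claim that $|D|$ falls by at least the number of marked good rounds. Suppose first that in some round no unheld item is available. Then $D$ ends that round with at most $k-1$ items, a fall of at least $d-k+1\ge k$. Otherwise the learner always fetches an unheld item. Each marked good round then causes its own drop, either at once or at $\pi$'s next fetch of the held item.

The expected fall is thus at least $k/2\ge d/4$. After $j$ blocks with the same $\pi$, we get $\Pr(D\ne\emptyset)\le N(3/4)^j$. The start and each switch therefore cause $O(\log N)$ blocks with debt, in expectation.

**Step 4: Learning.** For $m$ loss vectors in $[0,1]^\Pi$ fixed in advance and a rate $\gamma\le1/2$, Shrinking Dartboard has expected regret at most $\gamma m+\ln|\Pi|/\gamma$. It switches at most $\gamma m$ times in expectation [11]. Apply it to the block costs divided by $3N^2Z$. The regret of ABSORB is then

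$$O(N^2Z)\Big(1+\gamma m+\frac{\ln|\Pi|}\gamma+\min\{m,(1+\gamma m)\ln N\}\Big).$$

Take $\gamma=\sqrt{\ln|\Pi|/(m\ln N)}$, and use $\min\{m,\ln N\}\le\sqrt{m\ln N}$. If this $\gamma$ exceeds $1/2$, use $\gamma=1/2$ and the bound $27N^2Zm$ from Step 2. In both cases the regret is $O(N^2Z\sqrt{m\log|\Pi|\log N})$. ∎

## E Proofs for Section 4

All constants in this appendix are universal.

### E.1 Sampling the Target

Each $\mu_t$ has the form $\mu(S)\propto\prod_{i\in S}\omega_i$ on $K$-sets. Such a measure is strongly Rayleigh and hence negatively associated [23]. We use the following consequence. If the functions $f_i\ge0$ are all nondecreasing or all nonincreasing, then

$$\mathbb E\prod_i f_i(\mathbf 1\{i\notin S\})\le\prod_i\mathbb E f_i(\mathbf 1\{i\notin S\}).\tag{2}$$

Within a phase, we pass from $\mu_t$ to $\mu_{t+1}$ by multiplying each $\omega_i$ by $e^{\theta_{t,i}}$ in turn. One such step lowers $\Pr(i\notin S)$ from some $y$ to $y'\ge ye^{-\theta_{t,i}}$. It leaves unchanged the law $\nu_K$ of $S$ given $i\notin S$, and the law $\nu_{K-1}$ of $S\setminus\{i\}$ given $i\in S$.

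These two laws can be coupled so that the sets differ in one item. To sample from either, scan $[N]\setminus\{i\}$. When $k$ places remain, take item $j$ with probability

$$q_j(k)=\frac{\omega_je_{k-1}}{\omega_je_{k-1}+e_k},$$

where $e_k$ is the $k$-th elementary symmetric polynomial of the later weights and $e_{-1}=0$. By Newton's inequalities, $q_j(k)$ is nondecreasing in $k$. Run the scans for $K$ and $K-1$ with common uniform variables. They disagree exactly once and coincide afterwards.

Given the $K$-set, the coupled $(K-1)$-set is obtained as follows. Pass through its items in order, keep each with probability $q_j(k-1)/q_j(k)$, and delete the first one not kept.

For the step on item $i$, toss an independent coin with heads probability $1-y'/y\le\theta_{t,i}$. If it shows heads and $i\notin S$, delete an item in this way and insert $i$. The result has the updated law. All the probabilities, including $y_t$, are computable by dynamic programming.

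In particular, **within a phase, an item enters the target only if its own coin shows heads.**

### E.2 Bounding the Shadow Latency

**Lemma 1.** *In every round, $m_t\ge\varepsilon n_t$. In a phase of scale $\beta$,*

$$n_t\le2\beta,\qquad g_{t,i}\le3\beta,\qquad \langle y_t,g_t\rangle\le\min\{4\beta,(s+\lambda)n_t\}.$$

*Every completed phase has at least $H/2$ rounds.*

*Proof.* If some alive request is inactive, let $u<t$ be the last round with $n_u<(1-\varepsilon)n_t$. All inactive alive requests were alive in round $u$. Weights never increase, so their total weight is at most $n_u$. This gives the first claim.

The price rises by at most $Z$ per round. It is at most $\beta$ just before the phase, and it exceeds $\beta$ in at most $H$ rounds of the phase. Hence $n_t\le\beta+HZ\le2\beta$, which also bounds the length of the phase.

If some alive request for $i$ does not finish, then $v_{t,i}<1$. So $g_{t,i}\le n_t+\lambda Z\le3\beta$. Finally, $\langle y_t,g_t\rangle\le sn_t+\lambda\langle y_t,z_t\rangle$ and $\langle y_t,z_t\rangle\le\min\{Z,n_t\}$. ∎

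The first claim of Lemma 1 gives

$$n_tp_{t,r}\le \frac s\varepsilon\cdot\frac{w_{t,r}}{y_{t,i_r}}\le\frac s\varepsilon.\tag{3}$$

**Lemma 2 (The comparator's loss).** *If $S^*_{1:T}$ attains $\mathrm{OPT}_B$, then*

$$\sum_{t\le T}\sum_{i\notin S_t^*}g_{t,i}\le\frac{3s}\varepsilon\mathrm{OPT}_B+\frac{\mathcal N+BKn_{\max}}{1-\varepsilon}.$$

*Proof.* Each request that misses the comparator's cache costs it at least 1. The arrival terms in (1) therefore total at most $\lambda\,\mathrm{OPT}_B$. By (3), the terms $n_tp_{t,r}$ for which $r$ waits in the comparator in round $t$ total at most $(s/\varepsilon)\mathrm{OPT}_B$.

For each remaining term, the comparator served $r$ before round $t$, and $i_r\notin S^*_t$. So in some round $\tau\in[a_r,t)$, either it fetched $i_r$ or $i_r\in S^*_\tau\setminus S^*_{\tau+1}$. Assign the term to the pair $(i_r,\tau)$.

Fix a pair $(i,\tau)$ and consider its nonzero terms. Each comes from an active request with $a_r\le\tau$, so its price satisfies $n_t\le n_\tau/(1-\varepsilon)$. Let $t^*$ be the last round among these terms. The corresponding request arrived by round $\tau$ and is unfinished after round $t^*$. Hence $\sum_{t=\tau+1}^{t^*}v_{t,i}<1$.

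The terms of the pair thus total at most $n_\tau/(1-\varepsilon)$. There is at most one fetch pair per round, and there are at most $BK$ other pairs. ∎

**Lemma 3.** *With $\Gamma=(B+1)H$,*

$$\mathcal N+\varepsilon^{-2}\mathcal M=O\big(\varepsilon^{-2}\mathrm{OPT}_B+\varepsilon^{-4}\Gamma^2Z\big).$$

*Proof.* Including the finishing requests in (1) would give $\sum_t\langle y_t,g_t\rangle=s\mathcal N+\lambda\mathcal M$. Each request finishes at most once. By (3), omitting it removes at most $(s/\varepsilon)y_{a_r,i_r}$. Hence

$$\sum_t\langle y_t,g_t\rangle\ge s\mathcal N+(s/\varepsilon)\mathcal M.\tag{4}$$

Next we bound the same sum from above. Since $\theta_{t,i}\le3\eta\le\varepsilon$, inequality (2) gives

$$\mathbb E_{S\sim\mu_t}\exp\Big(-\sum_{i\notin S}\theta_{t,i}\Big)\le\prod_i\big(1-y_{t,i}(1-e^{-\theta_{t,i}})\big)\le e^{-(1-\varepsilon)\langle y_t,\theta_t\rangle}.$$

The left side is the ratio of successive normalizing constants of Hedge. Multiply over a phase. For every $S$ with $|S|\le K$ we obtain

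$$(1-\varepsilon)\sum_t\langle y_t,g_t\rangle\le\sum_t\sum_{i\notin S}g_{t,i}+\frac\beta\eta\ln\binom NK .$$

The last term is at most $\varepsilon H\beta$. For a completed phase, this is at most $\varepsilon$ times the sum of its prices.

Apply this to each completed phase in which $S_t^*$ is constant. There are at most $B+1$ other phases. By Lemma 1, each contributes at most $(s+\lambda)(H+2)(HZ+n_{\max})$ to $\sum_t\langle y_t,g_t\rangle$. Together with (4) and Lemma 2, this yields

$$(1-\varepsilon)s\Big(\mathcal N+\frac{\mathcal M}\varepsilon\Big)\le\frac{3s}\varepsilon\mathrm{OPT}_B+\Big(\frac1{1-\varepsilon}+\varepsilon\Big)\mathcal N+O\Big(\frac{\Gamma(HZ+n_{\max})}\varepsilon\Big).$$

The price starts at 0 and rises by at most $Z$ per round, so $\mathcal N\ge n_{\max}^2/(2Z)$. By the AM–GM inequality, the last term is at most $\varepsilon\mathcal N+O(\Gamma^2Z/\varepsilon^3)$. Since $(1-\varepsilon)s-\frac1{1-\varepsilon}-2\varepsilon\ge\varepsilon$, rearranging proves the lemma. ∎

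### E.3 Bounding the Physical Queue

The shadow process controls only the expected load. We now show that long physical waits are unlikely unless the target is changing rapidly.

For $u\le0$, put $S_u=\emptyset$, $y_u=\mathbf 1$ and $\chi_u=0$. For $u\ge1$, let $\chi_u=K$ if round $u$ starts a phase, and $\chi_u=\langle y_{u-1},\theta_{u-1}\rangle$ otherwise. By Appendix E.1,

$$\|y_u-y_{u-1}\|_1\le\mathbb E|S_u\triangle S_{u-1}|\le2\chi_u.\tag{5}$$

For an interval $J$, write $\chi(J)=\sum_{u\in J}\chi_u$ and $U(J)=\bigcup_{u\in J}(S_u\triangle S_{u-1})$. Let $\chi=\chi([1,T])$.

For an integer $\ell\ge1$, call the window $J(t,\ell)=(t-2\ell/\varepsilon,\,t]$ *turbulent* if

$$|U(J)|+2\chi(J)\ge\varepsilon\ell.$$

Let $\kappa_t$ be the largest such $\ell$, or 0 if there is none.

A job created in round $u$ has age $t-u+1$ in round $t$. Let $A_t$ be the largest age in the queue after the releases of round $t$. Put $h_0=C_0\varepsilon^{-2}\ln(1/\varepsilon)$ for a large constant $C_0$. Define $\psi(h)=1$ for $h<h_0$ and $\psi(h)=h^{-3}$ otherwise.

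**Lemma 4.** *Fix $t$, an integer $h\ge1$, an item $i$, and a round $u\ge1$ in $[t-2h,t]$. There is an event $E$, determined by $S_u$ and the offsets, such that*

$$\Pr(E)\le\psi(h),\qquad \Pr(E,\ i\notin S_u)\le y_{u,i}\,\psi(h),$$

*and outside $E$, $A_t\ge h$ implies $\kappa_t\ge h$.*

*Proof.* For $h<h_0$, take $E$ to be the sure event. Let $h\ge h_0$ and suppose $A_t\ge h$.

*An old job implies a crowded interval.* Put $\sigma=1+12\varepsilon\le1+\delta$. Define $t_0=t$ and $t_{k+1}=t_k-A_{t_k}+1$, the round in which the oldest job of round $t_k$ was created. During the $A_{t_k}-1$ rounds that this job waited, the link served more than $\sigma(A_{t_k}-1)-1$ jobs ahead of it. So the queue in round $t_{k+1}$ held at least $\sigma A_{t_k}-2$ jobs.

Ages are bounded, so there is a first $k$ with $A_{t_{k+1}}\le(1+\varepsilon)A_{t_k}$. Let $\ell=\lfloor(1+\varepsilon)A_{t_k}\rfloor\ge h$, and let $I$ be the $\ell$ rounds ending at $t_{k+1}$. The earlier ages grow geometrically, so $t-t_{k+1}\le(1+1/\varepsilon)\ell$. Thus $I$ lies in $J=J(t,\ell)$, and so does $u$.

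All jobs queued in round $t_{k+1}$ were released in $I$. The number of distinct items released in $I$ is therefore at least

$$\frac{\sigma\ell}{1+\varepsilon}-2\ge(s+4\varepsilon)\ell-2 .$$

Let $X_I$ count the items $j\ne i$ that lie outside $S_u$ and ring in $I$. Any other item released in $I$ is $i$ or belongs to $U(J)$. If $J$ is not turbulent, then, since $\varepsilon\ell\ge3$,

$$2\chi(J)<\varepsilon\ell\quad\text{and}\quad X_I\ge(s+2\varepsilon)\ell.\tag{6}$$

Let $E$ be the event that (6) holds for some $\ell\ge h$ and some interval $I\subseteq J(t,\ell)$ of length $\ell$.

*Crowded intervals are unlikely.* The first condition in (6) is deterministic. Fix $\ell$ and $I$ for which it holds. Items ring in $I$ independently of each other and of $S_u$, with probabilities $\min\{1,\sum_{t'\in I}v_{t',j}\}$. Also, $y_{u,j}$ exceeds $\min_{t'\in I}y_{t',j}$ by at most the total variation of coordinate $j$ over $J$. By (5),

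$$\mathbb EX_I\le\sum_{t'\in I}\langle y_{t'},v_{t'}\rangle+2\chi(J)\le(s+\varepsilon)\ell.$$

Condition on the offsets, apply (2), and then average over the offsets. For $\xi\ge0$ this gives

$$\mathbb E\big[\mathbf 1\{i\notin S_u\}e^{\xi X_I}\big]\le y_{u,i}\exp\big((e^\xi-1)(s+\varepsilon)\ell\big).$$

Since $s+\varepsilon\le2$, the Chernoff bound yields

$$\Pr\big(i\notin S_u,\ X_I\ge(s+2\varepsilon)\ell\big)\le y_{u,i}\,e^{-\varepsilon^2\ell/6}.$$

The same bound holds without the condition on $i$ and the factor $y_{u,i}$. A union bound finishes the proof, because $\sum_{\ell\ge h}(2\ell/\varepsilon)e^{-\varepsilon^2\ell/6}\le h^{-3}$ for $h\ge h_0$. ∎

**Lemma 5.** $\mathbb E\sum_{t\le T}\kappa_t=O(K\varepsilon^{-4}\chi)$.

*Proof.* Put $\ell_0=K/\varepsilon^2$.

*Short windows.* Let $d_u=|S_u\triangle S_{u-1}|+2\chi_u$, so $\mathbb Ed_u\le4\chi_u$. If $\kappa_t>0$, some window $J$ ending at $t$ has $\sum_{u\in J}d_u\ge\varepsilon^2|J|/2$. Choosing such windows greedily from the right covers all these $t$ by disjoint windows. The expected number of rounds with $\kappa_t>0$ is thus at most $8\chi/\varepsilon^2$. Hence $\mathbb E\sum_t\min\{\kappa_t,\ell_0\}\le8K\chi/\varepsilon^4$.

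*Long windows.* Let $\ell>\ell_0$ and $J=J(t,\ell)$. By Lemma 1, at most $1+2|J|/H$ phases start in $J$, and all other rounds have $\chi_u\le4\eta$. So

$$\chi(J)\le K+9\varepsilon^2\ell\le10\varepsilon^2\ell.$$

Let $u_0$ be the round before $J$. Let $Y$ count the items outside $S_{u_0}$ whose coin shows heads in an update leading to a round of $J$. An item of $U(J)$ lies in $S_{u_0}$, enters at the start of a phase, or is counted by $Y$. So $|U(J)|\le K+\chi(J)+Y$. Turbulence therefore implies $Y\ge\varepsilon\ell-31\varepsilon^2\ell$, and hence $Y\ge k:=\lceil\varepsilon\ell/2\rceil$.

Comparing $y_{u_0}$ with the later vectors by (5), as in Lemma 4, gives $\mathbb EY\le3\chi(J)\le k/6$. The coins are independent of each other and of $S_{u_0}$. A union bound over sets of $k$ items, together with (2), gives

$$\Pr(Y\ge k)\le\frac{(\mathbb EY)^k}{k!}\le6\cdot2^{-k}\,\mathbb EY\le18\,\chi(J)\,2^{-\varepsilon\ell/2}.$$

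Finally, $\sum_t\chi(J(t,\ell))\le2\ell\chi/\varepsilon$. Long windows thus contribute at most $\sum_\ell36\,\ell^2\varepsilon^{-1}2^{-\varepsilon\ell/2}\chi=O(\varepsilon^{-4}\chi)$. ∎

### E.4 Proof of Theorem 2

The cache is always a subset of $S_t$, so the policy is feasible. Its latency is the number of pairs $(r,t)$ such that $r$ physically waits in round $t\le T$. Write $a=a_r$ and $i=i_r$.

At most $2Z\sum_t\kappa_t$ pairs have $t-a+1\le2\kappa_t$. We count the remaining pairs in two cases.

**Case 1: $i\notin S_a$.** Let $h=\lceil(t-a+1)/2\rceil$ and $t'=t-h+1$. Then $\kappa_t<h$.

One possibility is that $r$ is alive in round $t'$ and $i$ stays outside the target throughout $[a,t']$. This has probability at most $w_{t',r}$.

Otherwise, $i$ entered the target or rang during $[a,t']$, because an item rings whenever it accumulates one unit of pull. In either event it was released in $[a,t']$. Since $r$ still waits, the corresponding job is still queued, so $A_t\ge h$. The event of Lemma 4 with $u=a$ must then occur. Together with $i\notin S_a$, it has probability at most $y_{a,i}\psi(h)$.

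For a fixed request, each value of $t'$ and each value of $h$ arises for at most two values of $t$. The expected count in this case is at most

$$2\mathcal N+2\mathcal M\sum_h\psi(h)=2\mathcal N+O(h_0\mathcal M).$$

**Case 2: $i\in S_a$.** Let $b\le a$ be the last round in which $i$ entered the target, and let $h=t-b+1>\kappa_t$. The job for $i$ has been queued since round $b$. Had it been served before round $a$, the request would have been a hit. Had it been served later, the request would no longer wait. So $A_t\ge h$.

Fix $b$ and $t$. At most $Zh$ requests arrive in $[b,t]$.

- Suppose $b$ starts a phase. Lemma 4, with $u=b$ and any fixed item, bounds the expected count by $Zh\psi(h)\le Zh\psi(h)\chi_b$.
- Otherwise, $i\notin S_{b-1}$ and its coin showed heads. This coin is independent of $S_{b-1}$ and the offsets. Lemma 4 with $u=b-1$ bounds the probability by $\theta_{b-1,i}\,y_{b-1,i}\,\psi(h)$. Summing over $i$ again gives $Zh\psi(h)\chi_b$.

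The expected count in this case is at most $Z\chi\sum_hh\psi(h)=O(Zh_0^2\chi)$.

**Combining the bounds.** By Lemma 5 and $h_0^2=O(\varepsilon^{-5})$,

$$\mathbb E L_T\le2\mathcal N+O(h_0\mathcal M)+O(ZK\varepsilon^{-5}\chi).\tag{7}$$

There are at most $1+\mathcal N/(H^2Z)$ phases. By Lemma 1 and $H\ge K/\varepsilon^4$,

$$\chi\le K\Big(1+\frac{\mathcal N}{H^2Z}\Big)+\frac{\eta(s+\lambda)\mathcal N}{HZ}=K+O\Big(\frac{\varepsilon^6\mathcal N}{KZ}\Big).$$

Substituting into (7) gives

$$\mathbb E L_T=O\big(\ln(1/\varepsilon)\big)\big(\mathcal N+\varepsilon^{-2}\mathcal M\big)+O(\varepsilon^{-5}K^2Z).$$

The theorem follows from Lemma 3, the definition of $H$, and $\varepsilon=\Theta(\delta)$. The operation count follows from Appendix E.1 and the fact that at most $Zt$ requests are alive in round $t$. ∎

### E.5 Proof of Theorem 3

Choose $M=(B+1)K$ distinct items uniformly at random. In each of the first $M/8$ rounds, request 8 new items $Z/8$ times each. A comparator that changes its cache every $K/8$ rounds pays nothing.

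When round $t\le M/8$ is charged, $8t$ items have been requested and at most $2t$ have been fetched. In expectation, at most $8tK/N\le4t$ of the requested items were initially cached. So at least $2t$ items wait in expectation, and the expected latency is at least

$$\sum_{t=1}^{M/8}2t\cdot\frac Z8\ge\frac{ZM^2}{512}.\qquad∎$$

## F Limitations and Scope

**Model.** All latency here comes from one link, and items have unit size. There is no separate propagation delay, so the model complements that of [1] and does not contain it. The adversary is oblivious. Both algorithms reorder fetches and may fetch an item for which no request is waiting.

**Bounds.** We do not show that the power of $N$ in Theorem 1 is optimal. Theorem 2 is a constant-factor guarantee and does not give vanishing regret. Its constants and the power of $\delta$ in its additive term are not optimized, and we report no experiments.
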